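# Markov Boundary Discovery without the Linearity Condition: Ridge Regression under Many Weak Effects with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The causal interpretation of ridge regularized linear models (RRLMs) rests on a linearity condition which involves every variable in the dataset. We remove this condition for a Markov boundary of $m$ weakly dependent variables whose effects are smooth, of order $m^{-1/2}$, and of random sign. The other variables may be arbitrarily many and may depend on the boundary in any way, provided that the eigenvalues of the covariance matrix are bounded below and the signs affect only the response. We prove that the $m$ largest population coefficients of covariance-penalized ridge regression identify the entire boundary up to $O(1)$ expected errors. Recovery is exact with probability $1-O(1/m)$ if the regression function is odd. Among smooth canonical losses, only the squared loss has such a guarantee: with $p$ variables, the others make $O(\sqrt p)$ errors and can miss the whole boundary once $p$ is of order $m^2$. We also prove an analogue for parents, children and spouses, on average over the responses, in stable nonlinear acyclic networks with Gaussian noise.

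**Keywords:** Markov boundary, ridge regularization, linear models, misspecification

## 1. Introduction

An investigator who regresses a phenotype on thousands of measurements usually hopes that the largest coefficients point to causally relevant variables. The natural target is the Markov boundary, a minimal set of variables that renders the response independent of the rest. However, a linear model can give a large coefficient to an irrelevant variable merely because that variable imitates a nonlinear part of the response. Each additional measurement seems to offer another opportunity for such an error.

Strobl and Visweswaran (2015) showed that an RRLM with a covariance matrix in its penalty selects only boundary variables if $E(X\mid\eta^TX)$ is linear, where $\eta$ spans the central dimension reduction subspace. This is the *linearity condition* of Li and Duan (1989). They appealed to Hall and Li (1993) to argue that it nearly holds in high dimensions. They also asked whether some losses have stronger guarantees than others, and what happens with the lasso. The appeal leaves a gap. The Hall–Li theorem and its refinements (Steinberger and Leeb 2018) concern typical subspaces of $\mathbb R^p$, and a subspace supported on a Markov boundary is not typical. In fact, 99% of the squared norm of the solution can lie outside the boundary (Example 4.1).

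Other guarantees for misspecified linear models also restrict the irrelevant variables. Plan and Vershynin (2016) and Neykov, Liu and Cai (2016) study Gaussian designs. Ai et al. (2014) and Goldstein and Wei (2019) allow independent non-Gaussian coordinates. The result closest to ours is due to Erdogdu, Bayati and Dicker (2016). They bound the sup-norm distance between least squares and generalized linear coefficients, assuming that all whitened covariates are sub-Gaussian and have constant conditional first and second moments given certain partial indices. Genzel and Kutyniok (2018) allow general sub-Gaussian designs, but their bound contains the Euclidean norm of the misspecification bias, which need not be small. Finally, the inverse covariance matrix is known to reflect the graph in linear structural equation models (Loh and Bühlmann 2014), and approximately in some coordinatewise transformations of Gaussians (Morrison, Baptista and Basor 2022).

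In this paper, we show that the ranking of the variables can be right even when the linearity condition is badly wrong. We consider $m$ weakly dependent causes with smooth effects of order $m^{-1/2}$, each equally likely to be activating or inhibiting. We assume only a lower bound on the covariance spectrum for the remaining variables. Ridge regression then makes a bounded expected number of errors in the population, however many variables there are and however they depend on the causes. We next show that this property singles out the squared loss among smooth canonical losses. Under further conditions on the design, we extend the analysis to children and spouses, and to finite samples with a lasso penalty.

The main tool is an $\ell^4$ bound on the misspecification bias which does not involve $p$. Several of its ingredients are borrowed. Random sign models appear in Candès and Plan (2009), and generically oriented causal mechanisms in Janzing and Schölkopf (2018). Our smoothness class follows Barron (1993). We iterate Poincaré inequalities as in Chatterjee (2009) and Bobkov, Götze and Sambale (2019). The idea that a random nonlinear unit acts like a linear unit plus noise is familiar from random feature models (Hu and Lu 2023).

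## 2. Background

### 2.1 Notation

We write $Y$ for the response and $X\in\mathbb R^p$ for the centered explanatory variables, with covariance matrix $\Sigma$ and variances $\sigma_j^2$. The set $M\subseteq\{1,\dots,p\}$ has $m$ elements, and vectors indexed by $M$ are extended by zeros. The symbol $\circ$ denotes the entrywise product.

We use $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, $|\cdot|_q$ for their $\ell^q$ norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The sign vector $\varepsilon$ is uniform on $\{-1,1\}^M$. The expectation $E$ is taken over the data with the signs fixed, while $E_\varepsilon$ and $P_\varepsilon$ refer to the signs. An independent copy of $X$ is denoted by $X'$.

Fix $K\ge1$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $K$ and on the other fixed parameters of the statement. Constants never depend on $m$, $p$ or the sample size.

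### 2.2 Markov Boundaries and RRLMs

A set $M$ is a Markov blanket of $Y$ if $Y\perp\!\!\!\perp X\mid X_M$, and a Markov boundary if it is a minimal blanket. In a causal directed acyclic graph, the parents, children and spouses of $Y$ form a blanket (Pearl 1988).

The RRLM of Strobl and Visweswaran (2015) with loss $u$ minimizes

$$E\,u(\alpha+\beta^TX,Y)+\lambda\beta^T\Sigma\beta. \tag{E1}$$

By *ridge regression* we mean (E1) with the squared loss and any $\lambda\ge0$. Its solution is $\beta^*=(1+\lambda)^{-1}\Sigma^{-1}E(XY)$.

For any coefficient vector, $\hat M$ denotes the indices of its $m$ largest entries in absolute value, with ties broken arbitrarily. The *number of errors* is $\#(\hat M\setminus M)=\#(M\setminus\hat M)$.

### 2.3 Mechanisms with Many Weak Effects

**Definition 2.3.1: Regular mechanism.** Put $t_\omega=\sqrt m\,|\omega|_\infty$. A function $F:\mathbb R^M\to\mathbb R$ is regular if

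$$F(x)=c+a^Tx+\int\big(e^{i\omega^Tx}-1-i\omega^Tx\big)\zeta(\omega)\,\nu(d\omega), \tag{E2}$$

where $\nu$ is a $\sigma$-finite measure, $|\zeta|=1$, and $\sqrt m\,|a|_\infty+\int(t_\omega^2+t_\omega^5)\,\nu(d\omega)\le K$. ∎

**Definition 2.3.2: Regular link.** A function $f:\mathbb R\to\mathbb R$ is a regular link if $\sup|f'|\le K$ and $f''(s)=\int e^{isy}\mu(dy)$, where the complex measure $\mu$ has no atom at zero and $\int(1+|y|^3)|\mu|(dy)\le K$. ∎

The identity, logistic, probit, tanh, softplus, sine and cosine functions are regular links. Let $f$ be a regular link and $|w|_\infty\lesssim m^{-1/2}$. Integrating $f''$ twice shows that $f(\alpha+w^Tx)$ is regular, with a constant that does not depend on $\alpha$. The same holds for linear combinations of such functions whose coefficients have bounded $\ell^1$ norm. The class thus contains two-layer networks of any width, and no low-dimensional index is required.

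**Definition 2.3.3: Weak dependence.** The vector $X_M$ is weakly dependent if, for all $a\in\mathbb R^M$,

$$\|a^TX_M\|_{16}\le K|a|,\qquad \Big\|\sum_{k\in M}a_k(X_k^2-\sigma_k^2)\Big\|_4\le K|a|. \qquad ∎$$

Examples include independent variables with bounded sixteenth moments and, as we will see in Section 3.6, Lipschitz images of a standard Gaussian vector.

Let $G$ be a centered Gaussian vector with independent coordinates of variances $\sigma_k^2$, $k\in M$. We define the average effects and interactions

$$b=E\nabla F(G),\qquad H=E\nabla^2F(G).$$

If $F$ is regular and $X_M$ is weakly dependent, then differentiating (E2) gives $|b|_\infty\lesssim m^{-1/2}$ and $|H|_\infty\le K/m$.

### 2.4 Functions of the Signs

Every vector-valued function $\varphi$ of $\varepsilon$ is a multilinear polynomial. Let $\partial_k$ be its formal derivative in $\varepsilon_k$. Let $\nabla^r\varphi$ be the tensor of derivatives of order $r$, whose entries with a repeated index vanish.

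We use two standard facts (O'Donnell 2014). The Poincaré inequality states that $E_\varepsilon|\varphi-E_\varepsilon\varphi|^2\le E_\varepsilon|\nabla\varphi|^2$. Bonami's inequality gives $E_\varepsilon\varphi^6\le5^6(E_\varepsilon\varphi^2)^3$ for real $\varphi$ of degree two.

## 3. Theoretical Results

### 3.1 Summary

Consider the following assumptions:

1. $\Sigma\succeq I/K$.
2. $X_M$ is weakly dependent.
3. $Y\perp\!\!\!\perp X\mid X_M$ and $E(Y\mid X)=F(\varepsilon\circ X_M)$, where $F$ is regular and the law of $X$ does not depend on $\varepsilon$.
4. $|b_k|\ge\tau/\sqrt m$ for all $k\in M$, where $\tau>0$ is fixed.

If $X$ has a positive density, then Assumptions 3 and 4 make $M$ the unique Markov boundary, since $F$ depends on every coordinate. Assumption 3 is natural when $M$ contains the direct causes of a response with no measured descendants. Notice that only Assumption 1 restricts the joint law of the variables outside $M$. We impose no tail condition on them, no upper bound on $\Sigma$, and no bound on $p$.

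Theorem 3.3.1 shows that a linear fit sees little more than the linear and quadratic parts of $F$. Theorem 3.4.1, our main result, concludes that ridge regression makes $O(1)$ errors under Assumptions 1–4. Section 3.5 treats other losses, Section 3.6 treats children and spouses, and Section 3.7 treats finite samples.

### 3.2 A Fourth-Moment Inequality

We first lift the Poincaré inequality to fourth moments and higher derivatives.

**Lemma 3.2.1.** If every monomial of $\varphi$ has degree at least $r\geq 1$, then $E_\varepsilon|\varphi|^4\le25^rE_\varepsilon|\nabla^r\varphi|^4$.

**Proof.** Let $r=1$. Write $\varphi=\varphi_k+\varepsilon_k\partial_k\varphi$, where $\varphi_k$ is the average of $\varphi$ over $\varepsilon_k$. Then $\partial_k|\varphi|^2=2\,\mathrm{Re}\langle\varphi_k,\partial_k\varphi\rangle$. Since $\partial_k\varphi$ does not depend on $\varepsilon_k$, the Poincaré and Jensen inequalities give

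$$\mathrm{Var}_\varepsilon(|\varphi|^2)\le4E_\varepsilon\big(|\varphi|^2|\nabla\varphi|^2\big).$$

Also $(E_\varepsilon|\varphi|^2)^2\le E_\varepsilon|\varphi|^2\,E_\varepsilon|\nabla\varphi|^2$. Adding the two bounds and applying Cauchy–Schwarz yields $E_\varepsilon|\varphi|^4\le5(E_\varepsilon|\varphi|^4E_\varepsilon|\nabla\varphi|^4)^{1/2}$, which is the claim.

For general $r$, apply this successively to $\varphi,\nabla\varphi,\dots,\nabla^{r-1}\varphi$, each of which has mean zero. ∎

Call real functions $W_j=W_j(X)$ a *Bessel family with bound $B$* if $E(\sum_ja_jW_j)^2\le B|a|^2$ for all $a$. Bessel's inequality then gives $\sum_j|E(W_j\Psi)|^2\le B\,E|\Psi|^2$. For a complex vector-valued $\Psi$, and for $\Phi$ that may also depend on $\varepsilon$, define the seminorms

$$\mathcal N(\Psi)=\Big(\sum_j|E(W_j\Psi)|^4\Big)^{1/4},\qquad \bar{\mathcal N}(\Phi)=\big(E_\varepsilon\,\mathcal N(\Phi)^4\big)^{1/4}.$$

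Setting coordinates of $\Psi$ to zero cannot increase $\mathcal N(\Psi)$.

**Lemma 3.2.2.** Let $(W_j)$ be a Bessel family with bound $B$ that does not depend on $\varepsilon$. Then

$$\mathcal N(\Psi)^4\le B^2E|\langle\Psi(X),\Psi(X')\rangle|^2\le B^2(E|\Psi|^2)^2. \tag{E3}$$

If every monomial of $\Phi$ in $\varepsilon$ has degree at least $r$, then

$$\bar{\mathcal N}(\Phi)\le5^{r/2}\max_\varepsilon\mathcal N(\nabla^r\Phi). \tag{E4}$$

**Proof.** We have

$$|E(W_j\Psi)|^2=E\big[W_j(X)W_j(X')\langle\Psi(X),\Psi(X')\rangle\big].$$

The products $W_j(X)W_j(X')$ form a Bessel family with bound $B^2$, because their Gram matrix is a principal submatrix of the Kronecker square of the original one. Bessel's inequality gives the first bound in (E3), and Cauchy–Schwarz gives the second.

For (E4), apply Lemma 3.2.1 to each $E(W_j\Phi)$ and sum over $j$. ∎

The first bound in (E3) is the reason that $p$ disappears: its right side does not involve the family at all, except through $B$.

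### 3.3 What a Linear Fit Sees

Define

$$L_\varepsilon=EF(G)+b^T(\varepsilon\circ X_M),\qquad q_\varepsilon=\frac12\sum_{k,l\in M}H_{kl}\big(\varepsilon_k\varepsilon_lX_kX_l-\sigma_k^21_{k=l}\big).$$

**Theorem 3.3.1.** Let $X_M$ be weakly dependent and $F$ regular. For every Bessel family with bound $B$ that does not depend on $\varepsilon$,

$$\bar{\mathcal N}(q_\varepsilon)^4\lesssim B^2m^{-2},\qquad \bar{\mathcal N}\big(F(\varepsilon\circ X_M)-L_\varepsilon-q_\varepsilon\big)^4\lesssim B^2m^{-3}.$$

**Proof.** By scaling, take $B=1$.

*Reduction to one frequency.* Both expressions inside $\bar{\mathcal N}$ are linear in $F$ and vanish when $F$ is affine. By (E2) and Minkowski's inequality, it suffices to consider $F(x)=e^{i\omega^Tx}$. Put

$$t=t_\omega,\quad z_k=\omega_kX_k,\quad S=\sum_k\varepsilon_kz_k,\quad V=\sum_kz_k^2,\quad s=EV,\quad g=e^{-s/2}.$$

Then $L_\varepsilon=g(1+iS)$ and $q_\varepsilon=-g(S^2-s)/2$. With $\Phi=e^{iS}-g\{1+iS-(S^2-s)/2\}$, it is enough to prove

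$$\bar{\mathcal N}(S^2-s)\lesssim t^2m^{-1/2},\qquad \bar{\mathcal N}(\Phi)\lesssim(t^3+t^5)m^{-3/4}. \tag{E5}$$

*Moments.* Let $z'$ be computed from $X'$, and put $\Gamma=\sum_kz_kz_k'$. Weak dependence gives

$$\|z_k\|_{16}\lesssim tm^{-1/2},\qquad\|V-s\|_4\lesssim t^2m^{-1/2},\qquad\|\Gamma\|_8\lesssim t^2m^{-1/2}. \tag{E6}$$

For the last bound, condition on $X'$ to get $E\Gamma^8\le K^8E(\sum_k\omega_k^4X_k'^2)^4$.

Now $S^2-s=(V-s)+\sum_{k\ne l}\varepsilon_k\varepsilon_lz_kz_l$. By (E3), $\mathcal N(V-s)\le\|V-s\|_2$ and $\mathcal N(z\otimes z)\le\|\Gamma\|_4$. Together with (E4), this proves the first bound in (E5).

For the second bound, we split $\Phi$ by degree in $\varepsilon$, using $e^{iS}=\prod_k(\cos z_k+i\varepsilon_k\sin z_k)$. Put $P=\prod_k\cos z_k$ and $\delta=P-g$. Since $|\cos y-e^{-y^2/2}|\le y^4/6$, we have $|P-e^{-V/2}|\le\sum_kz_k^4/6$. Hence

$$\|\delta\|_4\lesssim\min\{1,\ t^4m^{-1}+t^2m^{-1/2}\}\lesssim t^2m^{-1/2}. \tag{E7}$$

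*Degree zero.* This part equals $P-g\{1-(V-s)/2\}$. By Taylor's theorem, its absolute value is at most $\sum_kz_k^4/6+(V-s)^2/8$. Its $L^2$ norm, and hence its seminorm $\mathcal N$, is $O(t^4/m)$.

*Degree one.* Since $|\sin y-y\cos y|\le|y|^3/3$, the coefficient of $\varepsilon_k$ is

$$\Phi_k=i\Big(\sin z_k\prod_{l\ne k}\cos z_l-gz_k\Big)=i\delta z_k+e_k,\qquad|e_k|\le|z_k|^3/3. \tag{E8}$$

By (E3), (E6) and (E7),

$$\mathcal N(\delta z)^4\le E(\Gamma^2\delta^2\delta'^2)\le\|\Gamma\|_4^2\|\delta\|_4^4\lesssim t^{12}m^{-3}.$$

The second bound in (E3) gives $\mathcal N(e)\lesssim t^3/m$. By (E4), this degree contributes $O(t^3m^{-3/4})$.

*Degree two.* The same trigonometric bound shows that the coefficient of $\varepsilon_k\varepsilon_l$ is $-\delta z_kz_l+e_{kl}$, where $|e_{kl}|\le|z_kz_l|(z_k^2+z_l^2)/3$. We have

$$\mathcal N(\delta\,z\otimes z)^4\le E(\Gamma^4\delta^2\delta'^2)\le\|\Gamma\|_8^4\|\delta\|_4^4\lesssim t^{16}m^{-4},$$

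and $\sum_{k\ne l}E|e_{kl}|^2\lesssim t^8m^{-2}$. By (E3) and (E4), this degree contributes $O(t^4/m)$.

*Degrees three and higher.* These terms come only from $e^{iS}$. Put

$$u_k=i\sin(z_k)\,e^{-i\varepsilon_kz_k}=\tfrac12\varepsilon_k(1-e^{-2i\varepsilon_kz_k}),$$

so that $|u_k|\le|z_k|$ and $|u_k-iz_k|\le z_k^2$. The tensor $\nabla^re^{iS}$ equals $e^{iS}u^{\otimes r}$ with its repeated-index entries set to zero. For every $\varepsilon$,

$$|\langle u,u'\rangle-\Gamma|\le\sum_k\big(z_k^2|z_k'|+|z_k|z_k'^2\big),$$

so $\|\langle u,u'\rangle\|_6\lesssim(t^2+t^3)m^{-1/2}$. By (E3) and (E4), these degrees contribute at most a constant times

$$\max_\varepsilon\big(E|\langle u,u'\rangle|^6\big)^{1/4}\lesssim(t^3+t^5)m^{-3/4}.$$

Summing the four contributions proves (E5). ∎

The proof uses only that $M$ has at most $m$ elements.

### 3.4 Markov Boundary Discovery with Ridge Regression

Let $\beta=(1+\lambda)\beta^*$ be the rescaled ridge regression solution. Call an index $j$ *bad* if

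$$|\beta_j-(\varepsilon\circ b)_j|\ge\frac{\tau}{2\sqrt m}.$$

**Theorem 3.4.1.** Under Assumptions 1–4, the following hold for every $p$.

(a) $E_\varepsilon|\beta-\varepsilon\circ b|_4^4\lesssim m^{-2}$. The expected number of errors is at most $C\tau^{-4}$, where $C$ depends only on $K$.

(b) If $H=0$, in particular if $F$ is odd up to a constant, then $P_\varepsilon(\hat M\ne M)\lesssim1/m$.

(c) Suppose also that $\mathrm{Var}(X_M^TJX_M)\le K^2|J|^2$ for all matrices $J$. Put

$$Q=\tfrac12\sum_kH_{kk}X_k^2,\qquad\beta^Q=\Sigma^{-1}\mathrm{Cov}(X,Q),\qquad\mathcal I=\Big\{j:|\beta_j^Q|\ge\frac{\tau}{6\sqrt m}\Big\}.$$

The set $\mathcal I$ does not depend on $\varepsilon$ and has $O(1)$ elements. With probability $1-O(1/m)$ it contains every bad index. In particular, if $\mathcal I$ is empty, then $\hat M=M$ with that probability.

**Proof.** Take $W=\Sigma^{-1}X$. This family is centered, and its Gram matrix is $\Sigma^{-1}\preceq KI$. Moreover, $\beta=E\{WF(\varepsilon\circ X_M)\}$ and $E(WL_\varepsilon)=\varepsilon\circ b$. Theorem 3.3.1 therefore gives

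$$\beta-\varepsilon\circ b=E(Wq_\varepsilon)+R,\qquad E_\varepsilon|E(Wq_\varepsilon)|_4^4\lesssim m^{-2},\qquad E_\varepsilon|R|_4^4\lesssim m^{-3}. \tag{E9}$$

Match the elements of $\hat M\setminus M$ with those of $M\setminus\hat M$. Each matched pair contains a bad index, since otherwise the boundary variable would have the strictly larger coefficient. The number of errors is thus at most the number of bad indices, which is at most $16\tau^{-4}m^2|\beta-\varepsilon\circ b|_4^4$. This proves (a).

If $H=0$, then $q_\varepsilon=0$. The expected number of bad indices is then $O(1/m)$ by (E9), which proves (b).

For (c), write $E(Wq_\varepsilon)=\beta^Q+\xi$, where

$$\xi_j=\sum_{k<l}\varepsilon_k\varepsilon_lH_{kl}E(W_jX_kX_l).$$

Bessel's inequality and weak dependence give $|\beta^Q|^2\le K\,\mathrm{Var}(Q)\lesssim1/m$, so $\#\mathcal I\lesssim1$.

Let $v_j=E_\varepsilon\xi_j^2$. By duality,

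$$|E(W_jX_MX_M^T)|=\sup_{|J|=1}\mathrm{Cov}(W_j,X_M^TJX_M)\lesssim1,$$

so $v_j\lesssim m^{-2}$. Bessel's inequality also gives $\sum_jv_j\le K\sum_{k<l}H_{kl}^2E(X_k^2X_l^2)\lesssim1$. Bonami's inequality now yields $\sum_jE_\varepsilon\xi_j^6\lesssim m^{-4}$.

By Markov's inequality, both $|\xi|_\infty$ and $|R|_\infty$ are below $\tau/(6\sqrt m)$ with probability $1-O(1/m)$. On this event, no index outside $\mathcal I$ is bad. ∎

Part (b) covers logistic and probit responses without an offset. Part (c) traces the remaining errors to a single function, the weighted sum of squares $Q$ of the boundary variables. Example 4.2 shows that such errors do occur.

The $\ell^4$ bound does not use Assumption 4. Without it, thresholding $|\beta_j|$ at $\tau/\sqrt m$ still selects only $O(\tau^{-4})$ variables outside $M$ in expectation. It also misses only $O(\tau^{-4})$ of the variables with $|b_k|\ge2\tau/\sqrt m$.

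### 3.5 The Choice of Loss

A *smooth canonical loss* has the form $u(h,y)=A(h)-yh$, where $A$ is convex and $A'$ is a regular link. The squared and logistic losses are the main examples. For convenience, we now penalize the intercept as well. Fix $\lambda>0$ and put $A_\lambda(h)=A(h)+\lambda h^2$. The RRLM then minimizes

$$E\{A_\lambda(h)-Yh\}\quad\text{over}\quad h=\alpha+\beta^TX. \tag{E10}$$

When $A$ is quadratic, the coefficients are proportional to those of ridge regression, so Theorem 3.4.1 applies.

**Theorem 3.5.1.** Under Assumptions 1–4, the solution of (E10) makes $O(\sqrt p)$ errors in expectation. It therefore recovers a fraction $1-o(1)$ of the boundary when $p=o(m^2)$.

**Proof.** Let $(\alpha^\circ,\beta^\circ)$ solve (E10) with $G$ in place of $X$ and $F(G)$ in place of $Y$. Put

$$\psi(x)=A_\lambda'(\alpha^\circ+\beta^{\circ T}x)-F(x).$$

The first-order conditions and Gaussian integration by parts give $E\psi(G)=0$ and $E\nabla\psi(G)=0$. Hence $\beta^\circ=b/\rho$, where

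$$\rho=EA_\lambda''(\alpha^\circ+\beta^{\circ T}G)\in[2\lambda,\,2\lambda+K].$$

In particular $|\beta^\circ|_\infty\lesssim m^{-1/2}$, so $\psi$ is regular. Its affine part $L_\varepsilon$ vanishes, and Theorem 3.3.1 gives

$$E_\varepsilon\sum_j\big[E\{W_j\psi(\varepsilon\circ X_M)\}\big]^4\lesssim B^2m^{-2} \tag{E11}$$

for every Bessel family with bound $B$.

Let $h^\circ=\alpha^\circ+(\varepsilon\circ\beta^\circ)^TX$. The $L^2$ gradient of (E10) at $h^\circ$ is the projection $\Pi\psi$ of $\psi(\varepsilon\circ X_M)$ onto the affine functions of $X$. By strong convexity, the minimizer $h^*$ satisfies $2\lambda\|h^*-h^\circ\|_2\le\|\Pi\psi\|_2$.

Apply (E11) to an orthonormal basis of the affine functions. Cauchy–Schwarz gives $E_\varepsilon\|\Pi\psi\|_2^2\lesssim\sqrt p/m$. By Assumption 1, the coefficient vector $\beta^*$ of $h^*$ then satisfies $E_\varepsilon|\beta^*-\varepsilon\circ b/\rho|^2\lesssim\sqrt p/m$. The matching argument of Theorem 3.4.1 completes the proof. ∎

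The restriction on $p$ cannot be relaxed for any other loss in the class.

**Theorem 3.5.2.** Fix $\lambda>0$ and a smooth canonical loss for which $A$ is not quadratic. There exist $K$ and $\tau$ such that, for all large $m$, some model with $p=3m+\binom m2$ satisfies Assumptions 1–4 and has $\hat M\cap M=\emptyset$ for every $\varepsilon$. Its variables have a positive density, unit variances and $\Sigma\preceq2I$. For the logistic loss, $Y$ can be taken binary.

**Proof.** Let $X_k,N_k,R_k$ for $k\le m$ and $Z_{kl}$ for $k<l\le m$ be independent standard normals. For a constant $\eta\in(0,1)$, we observe $X_k$, $R_k$,

$$U_k=\sqrt{1-\eta^2}\,R_k+\eta N_k,\qquad T_{kl}=\tfrac12(X_kX_l+X_kN_l+N_kX_l+Z_{kl}).$$

These variables have a positive density and unit variances. Only the pairs $(R_k,U_k)$ are correlated, so the spectrum of $\Sigma$ lies in $[1-\sqrt{1-\eta^2},\,2]$.

Choose $\alpha_0$ with $A'''(\alpha_0)\ne0$. Let $\phi(y)=\sin y+\cos y-e^{-1/2}$, and let $Y$ depend only on $X_1,\dots,X_m$, with

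$$E(Y\mid X)=A_\lambda'(\alpha_0)+\theta\,\phi\Big(m^{-1/2}\sum_k\varepsilon_kX_k\Big).$$

For fixed $\theta>0$, Assumptions 1–4 hold with $\tau=\theta e^{-1/2}$. For the logistic loss, take $\alpha_0\ne0$ and $\theta$ small, so that this mean lies in $(0,1)$.

Multiply $(X_k,N_k,R_k)$ by $\varepsilon_k$ and $Z_{kl}$ by $\varepsilon_k\varepsilon_l$. This preserves the law and changes only the signs of the observed variables. We may therefore assume that all $\varepsilon_k=1$.

The linear span of the observed variables does not depend on $\eta$. The unique minimizer of (E10) is invariant under permutations of the indices and under $R\mapsto-R$. It thus has the form $h=c_0+c_1S_1+c_2S_2+c_3S_3$, where

$$S_1=m^{-1/2}\sum_kX_k,\qquad S_2=m^{-1/2}\sum_kN_k,\qquad S_3=\frac4m\sum_{k<l}T_{kl}.$$

The coefficient of $X_k$ is $c_1/\sqrt m$, and that of $U_k$ is $c_2/(\eta\sqrt m)$. It suffices to show that $c_1$ converges and that $c_2$ has a nonzero limit as $m\to\infty$. A small fixed $\eta$ then places every $U_k$ above every $X_k$.

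Let $Z$ be the standardized sum of the $Z_{kl}$, so that $(S_1,S_2,Z)$ is standard normal. The law of large numbers gives $\|S_3-\bar S_3\|_2\to0$, where

$$\bar S_3=S_1^2-1+2S_1S_2+\sqrt2\,Z.$$

The objectives in $(c_0,\dots,c_3)$ converge pointwise and are uniformly strongly convex. Their minimizers therefore converge to the minimizer of the problem with $\bar S_3$ in place of $S_3$.

The functions $1,S_1,S_2,\bar S_3$ are orthogonal, and $E\bar S_3^2=8$. Let $\Pi$ be the projection onto their span, and put $\rho_0=A_\lambda''(\alpha_0)>0$. The limiting first-order condition is

$$\Pi\{A_\lambda'(h)-A_\lambda'(\alpha_0)-\theta\phi(S_1)\}=0.$$

Since $A'''$ is bounded and continuous, the implicit function theorem gives $h=\alpha_0+\theta h_1+\theta^2h_2+o(\theta^2)$, where

$$h_1=\frac{\Pi\phi(S_1)}{\rho_0}=\frac{e^{-1/2}}{\rho_0}\Big(S_1-\frac{\bar S_3}8\Big),\qquad h_2=-\frac{A'''(\alpha_0)}{2\rho_0}\,\Pi(h_1^2).$$

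We have $E(S_2S_1^2)=E(S_2\bar S_3^2)=0$ and $E(S_1S_2\bar S_3)=2$. Hence the limit of $c_2$ is

$$\frac{A'''(\alpha_0)}{4e\rho_0^3}\,\theta^2+o(\theta^2),$$

which is nonzero for small $\theta>0$. ∎

### 3.6 Parents, Children and Spouses

We now let the response be any node of a nonlinear network. Order the nodes causally, and let

$$X_v=f_v\Big(\sum_{u\in\mathrm{pa}(v)}\varepsilon_{vu}w_{vu}X_u\Big)+c_v+\kappa_vZ_v,\qquad v=1,\dots,p. \tag{E12}$$

Here the $Z_v$ are independent standard normals, the $\varepsilon_{vu}$ are independent uniform signs, and $c_v$ centers $X_v$. We assume that every $f_v$ is a regular link, $\#\mathrm{pa}(v)\le m$, $|w_{vu}|\le K/\sqrt m$ and $\kappa_v\in[1/K,K]$.

Let $\Theta=(\varepsilon_{vu}w_{vu})$ and fix $K_1$. The network is *stable* on the event $\mathcal E$ that

$$\|\Theta\|_{\rm op}\le K_1\quad\text{and}\quad\|(I-D\Theta)^{-1}\|_{\rm op}\le K_1$$

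for every diagonal $D$ with $|D_{vv}|\le\sup|f_v'|$.

For example, suppose that the depth is bounded, the out-degrees are at most $m$, and $\log p\le m$. The expected operator norm of a matrix with independent random signs is at most a constant times the sum of its largest row norm, its largest column norm, and $\sqrt{\log p}$ times its largest entry (Bandeira and van Handel 2016). This sum is bounded here. Talagrand's concentration inequality and the finite Neumann series then give $P_\varepsilon(\mathcal E)\ge1-e^{-m}$ for a large enough $K_1$.

We need a Euclidean version of Theorem 3.3.1, which is available when all of $X$ is well behaved.

**Lemma 3.6.1.** Let $X_M$ be weakly dependent with $\#M\le m$, and let $F$ be regular. Suppose that $\Sigma\preceq K^2I$ and $\mathrm{Var}(X^TJX)\le K^2|J|^2$ for all $J$. Then

$$E_\varepsilon\big|E[X\{F(\varepsilon\circ X_M)-L_\varepsilon\}]\big|^2\lesssim1/m.$$

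**Proof.** We use the notation from the proof of Theorem 3.3.1. It suffices to bound $E_\varepsilon|E(X\Psi)|^2$ by $O((t^4+t^6)/m)$, where $\Psi=e^{iS}-g(1+iS)$.

By Bessel's inequality, (E7) and (E8), degrees zero and one contribute at most

$$K^2\Big(E\delta^2+\sum_kE|\Phi_k|^2\Big)\lesssim(t^4+t^6)/m.$$

Applying the Poincaré inequality twice, the higher degrees contribute at most $E_\varepsilon\sum_{k,l}|E(Xe^{iS}u_ku_l)|^2$. Since $E|u\otimes u+z\otimes z|^2\lesssim t^6/m$, Bessel's inequality lets us replace $u_ku_l$ by $-z_kz_l$. With $\chi_k=e^{iS}X_k$, the resulting sum is at most

$$\frac{t^4}{m^2}\sum_{k\in M}|E(\chi_kXX_M^T)|^2.$$

Now write

$$E(\chi_kXX_M^T)=\mathrm{Cov}(\chi_k,XX_M^T)+E\chi_k\,E(XX_M^T).$$

The first term has norm $O(1)$ by duality and the variance assumption. For the second, $|E(XX_M^T)|^2\lesssim m$, and Bessel's inequality gives $\sum_k|E\chi_k|^2\le K^2$. The sum over $k$ is therefore $O(m)$. ∎

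To linearize the network, let $\vartheta_v=Ef_v'(s_vZ_v)$, where $s_v^2=\sum_uw_{vu}^2\sigma_u^2$. Let $\Delta$ be the diagonal matrix of residual variances from the linear regression of each node on its predecessors. Define

$$\Theta^\circ=\mathrm{diag}(\vartheta)\,\Theta,\qquad\Omega^\circ=(I-\Theta^\circ)^T\Delta^{-1}(I-\Theta^\circ).$$

For $u\ne v$,

$$\Omega^\circ_{vu}=-\frac{\Theta^\circ_{vu}}{\Delta_{vv}}-\frac{\Theta^\circ_{uv}}{\Delta_{uu}}+\sum_c\frac{\Theta^\circ_{cv}\Theta^\circ_{cu}}{\Delta_{cc}}.$$

This entry vanishes unless $u$ is a parent, child or spouse of $v$.

**Theorem 3.6.2.** In the model (E12), let $\Omega=\Sigma^{-1}$. Then

$$E_\varepsilon\big(1_{\mathcal E}\,|\Omega-\Omega^\circ|^2\big)\lesssim p/m.$$

Let $\beta^{(v)}$ be the coefficients of the ridge regression of $X_v$ on all other variables, multiplied by $1+\lambda$. Then

$$E_\varepsilon\Big[1_{\mathcal E}\,\frac1p\sum_v\sum_{u\ne v}\Big(\beta_u^{(v)}+\frac{\Omega^\circ_{vu}}{\Omega_{vv}}\Big)^2\Big]\lesssim\frac1m.$$

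**Proof.** Fix $v$. Let $\mathcal E_v$ be the event that the subnetwork preceding $v$ is stable. It depends only on the earlier signs, and it contains $\mathcal E$ because $\Theta$ is triangular. Fix the earlier signs in $\mathcal E_v$, let $U=(X_1,\dots,X_{v-1})$, and restrict all matrices to these nodes.

The Jacobian of $Z\mapsto U$ is $(I-D\Theta)^{-1}\mathrm{diag}(\kappa)$, where $D$ holds the derivatives of the links. Its operator norm is bounded. The Gaussian Poincaré inequality in $L^q$ (Pisier 1986) thus gives

$$\|\varphi(U)-E\varphi(U)\|_q\lesssim\big\|\,|\nabla\varphi(U)|\,\big\|_q,\qquad q\in\{2,4,16\}.$$

Applied to linear and quadratic $\varphi$, this verifies weak dependence and the other hypotheses on the design in Lemma 3.6.1.

We also need a lower bound on $\mathrm{Cov}(U)$. The negative gradient of the log density of $U$ is $\xi=(I-D\Theta)^T\mathrm{diag}(\kappa)^{-1}Z$, and integration by parts gives $E(U\xi^T)=I$. Each $D_{uu}$ depends only on noises preceding $u$. The terms of

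$$a^T\xi=\sum_u\{(I-D\Theta)a\}_u\,Z_u/\kappa_u$$

are therefore orthogonal, and $E(a^T\xi)^2\lesssim|a|^2$. Cauchy–Schwarz applied to $|a|^2=E(a^TU\,a^T\xi)$ shows that $\mathrm{Cov}(U)\succeq cI$ for a constant $c>0$.

Now apply Lemma 3.6.1 to the signs of node $v$. The coefficients of the linear regression of $X_v$ on $U$ equal row $v$ of $\Theta^\circ$, plus an error of expected squared norm $O(1/m)$. Collect these errors as the rows of a matrix $\Xi$. Summing over $v$ gives $E_\varepsilon(1_{\mathcal E}|\Xi|^2)\lesssim p/m$.

Put $L^\circ=I-\Theta^\circ$ and $L=L^\circ-\Xi$. The successive regression residuals are uncorrelated, so $\Omega=L^T\Delta^{-1}L$. Hence

$$\Omega-\Omega^\circ=-\Xi^T\Delta^{-1}L-L^{\circ T}\Delta^{-1}\Xi.$$

On $\mathcal E$, the covariance bounds above also apply to the whole of $X$. Thus $\Omega$, $\Delta^{-1}$ and $L^\circ$ have bounded operator norms, and $\|\Delta^{-1/2}L\|_{\rm op}^2=\|\Omega\|_{\rm op}$. This proves the first claim.

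The second follows from $\beta_u^{(v)}=-\Omega_{vu}/\Omega_{vv}$ and $\Omega_{vv}\ge1/\sigma_v^2\ge c$. ∎

Consider thresholding $|\beta^{(v)}_u|$ at $\tau/\sqrt m$. On the stable event, and on average over nodes and signs, only $O(\tau^{-2})$ selected variables are not parents, children or spouses. Likewise, only $O(\tau^{-2})$ variables with $|\Omega^\circ_{vu}|/\Omega_{vv}\ge2\tau/\sqrt m$ are missed.

### 3.7 Finite Samples and the Lasso

We return to Assumptions 1–4 and a smooth canonical loss. Given $n$ independent samples, minimize the empirical version of (E10) plus $\mu|(\alpha,\beta)|_1$. For well-conditioned bounded designs, this penalty removes the barrier of Theorem 3.5.2. The proof combines (E11) with the usual lasso argument (Bickel, Ritov and Tsybakov 2009) and a small-ball bound (Mendelson 2015).

**Theorem 3.7.1.** Put $\tilde X=(1,X)$. In addition to Assumptions 1–4, suppose that $p\ge2$, $|X|_\infty\le K$, $\Sigma\preceq KI$, $\mathrm{Var}(Y\mid X)\le K$, and $E|v^T\tilde X|\ge|v|/K$ for all $v$. For every $\eta>0$ there is a constant $C$ with the following property. If

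$$n\ge Cm\log p\qquad\text{and}\qquad\mu=C\Big(m^{-3/4}+\sqrt{(\log p)/n}\Big),$$

then with probability at least $1-\eta$ over the signs and the sample, the number of errors is $O(\sqrt m+m^2(\log p)/n)$.

In particular, a fraction $1-o(1)$ of the boundary is recovered when $m\to\infty$ and $n/(m\log p)\to\infty$.

**Proof.** Use $h^\circ$ and $\psi$ from Theorem 3.5.1, and write $E_n$ for the sample average. Let $\gamma=E\{\tilde X\psi(\varepsilon\circ X_M)\}$ be the population gradient at $h^\circ$, and let $\hat\gamma$ be the empirical gradient. By (E11), $E_\varepsilon|\gamma|_4^4\lesssim m^{-2}$.

Since the affine part of $\psi$ vanishes, $\psi(\varepsilon\circ X_M)$ is an integral of terms $e^{iS}-g(1+iS)$. Each has $L^2$ norm $O(t^2+t^3)$. Hence $E\{A_\lambda'(h^\circ)-Y\}^2\lesssim1$. Put

$$T=\sup_{|v|_1\le1}\big|(E_n-E)|v^T\tilde X|\big|.$$

Symmetrization, contraction and the sub-Gaussian maximal inequality (Ledoux and Talagrand 1991) bound both $E|\hat\gamma-\gamma|_\infty$ and $ET$ by $O(\sqrt{(\log p)/n})$. For large $C$, Markov's inequality therefore gives, with probability at least $1-\eta$,

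$$|\gamma|_4^4\le m\mu^4,\qquad|\hat\gamma-\gamma|_\infty\le\mu/4,\qquad T\le(28K\sqrt m)^{-1}.$$

On this event, the entries of $\gamma$ exceeding $\mu/4$ in absolute value have Euclidean norm at most $4\mu\sqrt m$.

Let $d$ be the estimate minus the coefficient vector of $h^\circ$, which has at most $m+1$ nonzero entries. Comparing the objective at these two points gives

$$\lambda E_n(d^T\tilde X)^2+\tfrac12\mu|d|_1\le\big(2\sqrt{m+1}+4\sqrt m\big)\mu|d|\le7\mu\sqrt m\,|d|.$$

Thus $|d|_1\le14\sqrt m\,|d|$, and so

$$E_n|d^T\tilde X|\ge|d|/K-T|d|_1\ge|d|/(2K).$$

Substituting back yields $|d|\lesssim\mu\sqrt m$. By the matching argument, the number of errors is $O(m|d|^2)=O(m^2\mu^2)$. ∎

## 4. Examples

We give three exact calculations which delimit Theorem 3.4.1. In each, $X_M$ is standard normal, $S=m^{-1/2}\sum_k\varepsilon_kX_k$, and $E(Y\mid X)=\sin S+\cos S$. The $Z$'s are independent standard normals, and $\eta>0$ is a small constant. In all three, the rescaled coefficient of $X_k$ is $\varepsilon_ke^{-1/2}/\sqrt m$ for $k\in M$.

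**Example 4.1: The linearity condition fails badly.** Add the variables $\eta(X_kX_l+Z_{kl})$ for $k<l$. All variables are uncorrelated, and the new coefficients equal $-\varepsilon_k\varepsilon_le^{-1/2}/(2\eta m)$.

The ratio of the squared norm outside $M$ to that inside $M$ tends to $1/(8\eta^2)$. For small $\eta$, the solution is thus nearly orthogonal to the central subspace. Nevertheless, $\hat M=M$ as soon as $\sqrt m>1/(2\eta)$. The rate $m^{-2}$ in Theorem 3.4.1(a) is attained here.

**Example 4.2: One error can be unavoidable.** Add only the variable $\eta\{(2m)^{-1/2}\sum_k(X_k^2-1)+Z\}$. Its coefficient is $-e^{-1/2}/(2\eta\sqrt{2m})$. If $\eta<8^{-1/2}$, it ranks first for every $m$ and every $\varepsilon$.

Hence the $O(1)$ bound cannot be replaced by $o(1)$. Taking $m=1$ and appending independent noise variables also shows that a large $p$ does not rescue a small boundary.

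**Example 4.3: Some sign patterns must be excluded.** Fix one sign pattern, and use it to define the $m$ additional variables $\eta\{m^{-1/2}(\cos S-e^{-1/2})+Z_j\}$. Let $v=\mathrm{Var}(\cos S)$. At this pattern, each new variable has coefficient $v/\{(1+v)\eta\sqrt m\}$. For small $\eta$, we obtain $\hat M\cap M=\emptyset$.

## 5. Discussion

We have shown that ridge regression can discover almost all of a Markov boundary without the linearity condition. The dimension that helps is the size of the boundary. When many weakly dependent causes act smoothly and with random signs, the nonlinear bias may have a large Euclidean norm, but it is spread too thinly to disturb the ranking. Adding variables cannot concentrate it, as long as they do not become collinear and their law does not depend on the signs. The other smooth canonical losses lack this protection, because their curvature can turn two diffuse components of the fit into a concentrated one.

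The analysis also clarifies the role of the covariance matrix in the penalty. The family $(\Sigma+\lambda I)^{-1}X$ is Bessel with bound $1/(4\lambda)$. By Theorem 3.3.1, the solution with the ordinary ridge penalty equals $(\Sigma+\lambda I)^{-1}\Sigma(\varepsilon\circ b)$ up to an $\ell^4$ error of order $m^{-1/2}$. The covariance matrix removes precisely the linear distortion in this expression.

Our results have several limitations. They say little about small boundaries or about boundaries driven by a strong common factor. They do not cover the hinge loss, and they concern coefficient sizes rather than permutation p-values. The $O(1)$ bounds are population statements, and our finite-sample bound is weaker. The guarantee for children and spouses holds on average over the nodes of an acyclic network. We do not know whether it holds for each node separately, or in networks with feedback.

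## References

Ai, A., Lapanowski, A., Plan, Y., and Vershynin, R. 2014. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications* 441:222–239.

Bandeira, A. S., and van Handel, R. 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44:2479–2506.

Barron, A. R. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39:930–945.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. 2009. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37:1705–1732.

Bobkov, S. G., Götze, F., and Sambale, H. 2019. Higher order concentration of measure. *Communications in Contemporary Mathematics* 21.

Candès, E. J., and Plan, Y. 2009. Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics* 37:2145–2177.

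Chatterjee, S. 2009. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143:1–40.

Erdogdu, M. A., Bayati, M., and Dicker, L. H. 2016. Scalable approximations for generalized linear problems. arXiv:1611.06686.

Genzel, M., and Kutyniok, G. 2018. The mismatch principle: the generalized Lasso under large model uncertainties. arXiv:1808.06329.

Goldstein, L., and Wei, X. 2019. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference* 8:125–159.

Hall, P., and Li, K.-C. 1993. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics* 21:867–889.

Hu, H., and Lu, Y. M. 2023. Universality laws for high-dimensional learning with random features. *IEEE Transactions on Information Theory* 69:1932–1964.

Janzing, D., and Schölkopf, B. 2018. Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference* 6.

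Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Li, K.-C., and Duan, N. 1989. Regression analysis under link violation. *Annals of Statistics* 17:1009–1052.

Loh, P.-L., and Bühlmann, P. 2014. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research* 15:3065–3105.

Mendelson, S. 2015. Learning without concentration. *Journal of the ACM* 62(3).

Morrison, R., Baptista, R., and Basor, E. 2022. Diagonal nonlinear transformations preserve structure in covariance and precision matrices. *Journal of Multivariate Analysis* 190.

Neykov, M., Liu, J. S., and Cai, T. 2016. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research* 17(87).

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

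Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Plan, Y., and Vershynin, R. 2016. The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory* 62:1528–1537.

Steinberger, L., and Leeb, H. 2018. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* 24:565–591.

Strobl, E. V., and Visweswaran, S. 2015. Markov boundary discovery with ridge regularized linear models. arXiv:1509.03935.
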